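# Sharp rank bounds for tempered preconditioning of tensor-train filters in the small-noise limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor-train (TT) filter of Zhao and Cui approximates the joint density of two consecutive states, and preconditions this approximation by the Knothe–Rosenblatt (KR) rearrangement of a tempered density. We determine how much rank tempering can save. We study one filtering step on bounded boxes, for an analytic model with invertible $m$-dimensional dynamics and Gaussian noise of size $\sigma\to0$, under an explicit nondegeneracy condition. Suppose $L$ trains are composed, each with Hellinger tolerance $\sigma^a$ for a fixed $a\ge m$. Then the optimal rank at the interface with the previous state is $\sigma^{-m/(2^L-1)}$, up to a factor $O(\log^m(1/\sigma))$ and uniformly in $L$. The lower bound holds for all tempering exponents and all bases. Thus one tempered preconditioner can reduce the rank to its cube root and no further, and about $\log_2\log(1/\sigma)$ trains are necessary and sufficient for polylogarithmic rank. For scalar models with known parameters, we find the exact exponent for every $a>0$.

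## 1 Introduction

Many state-space models describe a dynamical system perturbed by weak noise,
$$X_t=\Psi(X_{t-1},\theta)+\sigma\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\mathsf I_m),$$
where $\theta\in\mathbb R^d$ is a static parameter. Let $p(x_{t-1},\theta)$ be the density inherited from the previous step, and let $g(x_t,\theta)$ be the likelihood of the new observation. Each step of the method of Zhao and Cui (2024) approximates the square root of
$$q_\sigma(x_t,\theta,x_{t-1})\propto g(x_t,\theta)\,p(x_{t-1},\theta)\exp\Big(-\frac{|\Psi(x_{t-1},\theta)-x_t|^2}{2\sigma^2}\Big)\tag{1}$$
by a TT, and then integrates out $x_{t-1}$. For small $\sigma$, this density is concentrated along a thin, generally curved ridge, which makes the ranks large.

**Example 1 (Logistic growth).** Take $d=0$, and let $\Psi$ act on each of the $m$ coordinates by $z\mapsto2z/(1+z)$. This is the flow of $\dot P=P(1-P)$ over time $\log2$. Let $p$ be uniform on $[0,1]^m$, and let $g$ be positive and analytic on $[\frac14,\frac34]^m$ and zero elsewhere. This model satisfies both assumptions made below.

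### 1.1 The preconditioning problem

To lower the ranks, Algorithm 5 of Zhao and Cui first approximates a *bridging density*, obtained by raising the three factors of (1) to powers $\beta_g,\beta_p,\beta_f\in[0,1]$. A second train then approximates $q_\sigma$ in the coordinates given by the KR rearrangement of the first. The construction extends to $L$ trains. We ask for the smallest rank attainable by any choice of the powers.

We measure the *interface rank*, which is the TT rank between $(x_t,\theta)$ and $x_{t-1}$. Let $R_L(\sigma,\delta)$ be the smallest interface rank attainable with at most $L$ trains of Hellinger tolerance $\delta$. Section 2 gives the precise definition.

### 1.2 Related work and our contributions

Compositions of squared trains guided by bridging densities are due to Cui and Dolgov (2022). Their error bounds take the accuracy of each train as an input. Cui et al. (2023a) analyze schedules in which consecutive bridges are close, and Eigel et al. (2022) combine transport maps with TT for concentrated densities. Rank bounds for a single train are available for Gaussian densities (Rohrbach et al., 2022) and Sobolev functions (Griebel and Harbrecht, 2023). Zhao and Cui demonstrate the benefit of tempering numerically, with all three powers equal to $0.4$. None of these works determines the ranks that tempering requires.

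For the analytic, nondegenerate models of Assumptions 1 and 2, and for fixed $a\ge m$, we prove
$$c\,\sigma^{-m/(2^L-1)}\le R_L(\sigma,\sigma^a)\le C\log^m(1/\sigma)\,\sigma^{-m/(2^L-1)}\tag{2}$$
for small $\sigma$, with constants independent of $L$. One might expect $L$ trains to share the difficulty equally, which would give the exponent $m/L$. The true exponent is exponentially smaller. For two trains it is $m/3$, attained with $\beta_f=\sigma^{4/3}$, whereas a fixed $\beta_f$ leaves it at $m$.

The reason is a cancellation. The KR rearrangement of a bridge of width $s$ sends the ridge to within $O(s)$ of a coordinate subspace. A narrower density of width $s'$ acquires width $s'/s$ in the new coordinates. The next train therefore has to distinguish only about $s^2/s'$ positions in each direction, so the width can be squared at every stage, as the error is in Newton's method. The lower bound shows that the residual displacement of order $s$ has to be paid for.

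We also give the exact exponent for scalar models at looser tolerances. Finally, we show that Gaussian bridging does not improve the exponent $m$ under a curvature condition, while a bridge built from $\Psi^{-1}$ achieves polylogarithmic rank with two trains.

Several ingredients have precedents. Our expansion of conditional distribution functions is a Laplace expansion of the kind used by Welch and Peers (1963) and Johnson (1970). Zech and Marzouk (2022) prove analyticity of KR rearrangements; we need a version that is uniform under concentration. Lemma 4 uses the Christoffel function bound familiar from least squares (Cohen and Migliorati, 2017). That coordinates adapted to level sets lower ranks is discussed by Tran and Truong (2026).

### 1.3 Outline

Section 2 defines the approximation schemes, and Section 3 studies the image of the ridge. Section 4 proves the lower bounds and Section 5 the matching upper bounds. Section 6 treats other preconditioners.

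### 1.4 Notation

We write $x=(x_t,\theta)$, $z=x_{t-1}$, $k=m+d$, $D=k+m$ and $\Lambda=\log(1/\sigma)$. Reference coordinates are $(u,w)\in[0,1]^k\times[0,1]^m$, and $Q(h)=[\frac12-h,\frac12+h]^m$. For a complex vector $Y$, put $[Y]^2=\sum_lY_l^2$. The Hellinger distance satisfies
$$2D_{\rm H}(\rho,\rho')^2\le\|\rho-\rho'\|_1\le2\sqrt2\,D_{\rm H}(\rho,\rho').$$

The KR rearrangement $\mathcal T_\rho=(\mathcal T^x_\rho,\mathcal T^z_\rho)$ of a positive density $\rho$ consists of its successive conditional distribution functions. The pullback of a function $\mu$ on the unit cube is $\mathcal T_\rho^\sharp\mu=(\mu\circ\mathcal T_\rho)\rho$. Pullback preserves $L^1$ and Hellinger distances.

A family of functions on a box is *uniformly analytic* if its members extend holomorphically to one complex neighborhood of the box, with a common bound. Constants $c,C>0$ may depend on the model, including its dimensions, and on the accuracy exponents $a,A$. They do not depend on $\sigma$ or on the bridges.

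## 2 Tempered preconditioning

### 2.1 Bridging densities

We regard (1) as a density on $\mathcal X\times\mathcal Z$, where $\mathcal X=\mathcal X_t\times\Theta$ and $\mathcal Z$ are compact boxes. The case $d=0$ is allowed.

**Assumption 1.** The functions $\Psi$, $\log p$ and $\log g$ do not depend on $\sigma$ and extend analytically to neighborhoods of their boxes. For each $\theta$, the map $\Psi(\cdot,\theta)$ is injective on $\mathcal Z$ with invertible Jacobian, and $\mathcal X_t\subset\Psi(\operatorname{int}\mathcal Z,\theta)$.

Put $H(x,z)=\Psi(z,\theta)-x_t$. Its zero set is the *ridge* $z=\zeta(x)$, where $\zeta$ is analytic and stays away from $\partial\mathcal Z$. By compactness,
$$c|z-\zeta(x)|\le|H(x,z)|\le C|z-\zeta(x)|.\tag{3}$$
We index the bridges by their *width* $s=\sigma/\sqrt{\beta_f}$ and by $b=(\beta_g,\beta_p)$:
$$\rho_{s,b}\propto\tilde\rho_{s,b}=\exp\big(V_b-|H|^2/2s^2\big),\qquad V_b=\beta_g\log g+\beta_p\log p.$$
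Thus $q_\sigma=\rho_{\sigma,(1,1)}$, and $\rho_0:=\rho_{\infty,(0,0)}$ is uniform. With $\bar s=\min\{s,1\}$, the normalized densities satisfy
$$c\,\bar s^{-m}e^{-C|z-\zeta(x)|^2/\bar s^2}\le\rho_{s,b}(x,z)\le C\,\bar s^{-m}e^{-c|z-\zeta(x)|^2/\bar s^2}.\tag{4}$$
In particular, their $x$-marginals lie between $c$ and $C$.

### 2.2 Compositions of squared trains

A *squared train* is a density $\mu\propto\phi^2+\tau\eta$ on $[0,1]^D$. Here $\phi$ is a TT with arbitrary square-integrable cores, $\tau>0$, and $\eta$ is a positive product density. Its interface rank $r\ge1$ is the $k$th TT rank of $\phi$. Coordinatewise changes of variables preserve ranks, so the uniform reference measure is no restriction.

A *tempered scheme with $L$ trains and tolerance $\delta$* consists of bridges $\rho_j=\rho_{s_j,b_j}$ and squared trains $\mu_j$, for $1\le j\le L$, such that $\rho_L=q_\sigma$ and
$$\hat\rho_0=\rho_0,\qquad\hat\rho_j=\mathcal T^\sharp_{\hat\rho_{j-1}}\mu_j,\qquad D_{\rm H}(\hat\rho_j,\rho_j)\le\delta.$$
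The values $s_j\in[\sigma,\infty]$ and $b_j\in[0,1]^2$ are arbitrary. Uniqueness of increasing triangular maps gives $\mathcal T_{\hat\rho_j}=\mathcal T_{\mu_j}\circ\mathcal T_{\hat\rho_{j-1}}$, so Algorithm 5 of Zhao and Cui is the case $L=2$. We define $R_L(\sigma,\delta)$ as the minimum, over schemes with at most $L$ trains, of the largest interface rank.

Since the maps are built from approximate densities, we need a stability estimate.

**Lemma 1.** *Let $\rho,\hat\rho$ be positive densities of $y=(x,z)$, and put $\Delta_i(y_{<i})=\sup_{y_i}|\mathcal T_{\rho,i}-\mathcal T_{\hat\rho,i}|$. Then*
$$\int\Delta_i(y_{<i})\,\rho(y_{<i})\,dy_{<i}\le\|\rho-\hat\rho\|_1.$$
*Consequently, every Lipschitz function $\psi$ on the unit cube satisfies*
$$\|\mathcal T_{\hat\rho}^\sharp\psi-\mathcal T_\rho^\sharp\psi\|_1\le(\|\psi\|_\infty+D\operatorname{Lip}\psi)\,\|\rho-\hat\rho\|_1.$$

*Proof.* We have $2\Delta_i\le\int|\rho(y_i|y_{<i})-\hat\rho(y_i|y_{<i})|\,dy_i$. Multiply by $\rho(y_{<i})$, add and subtract $\hat\rho(y_{\le i})$, and integrate. The result is at most the sum of two $L^1$ distances between marginals, each bounded by $\|\rho-\hat\rho\|_1$. For the second claim, write the difference as $(\psi\circ\mathcal T_{\hat\rho})(\hat\rho-\rho)+(\psi\circ\mathcal T_{\hat\rho}-\psi\circ\mathcal T_\rho)\rho$. ∎

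## 3 The image of the ridge

Both bounds in (2) are governed by the position of the ridge after preconditioning,
$$\Gamma_{s,b}(x)=\mathcal T^z_{\rho_{s,b}}(x,\zeta(x))\in[0,1]^m.$$
We first show that it varies by $O(s)$, and then that it varies by no less.

### 3.1 Small-noise expansion

Evaluating all derivatives on the ridge, put $\mathsf J=\nabla_z\Psi$ and
$$P_\beta(x,v)=\beta\,\nabla_z\log p\cdot v-\tfrac12\,\mathsf Jv\cdot\nabla_z^2\Psi[v,v].$$
With $\Xi\sim\mathcal N(0,(\mathsf J^\top\mathsf J)^{-1})$, define $\gamma_\beta:\mathcal X\to\mathbb R^m$ by
$$\gamma_{\beta,i}(x)=\mathbb E\big[P_\beta(x,\Xi)\,1_{\{\Xi_i<0\}}\,\big|\,\Xi_{<i}=0\big].\tag{5}$$

**Proposition 2.** *Under Assumption 1, there are $s_\circ,h_\circ\in(0,\frac12)$ such that the following hold for $0<s\le s_\circ$ and $b\in[0,1]^2$.*

*(i) The maps $G_{s,b}(x,v)=\mathcal T_{\rho_{s,b}}(x,\zeta(x)+sv)$ are uniformly analytic on $\mathcal X\times[-1,1]^m$. Their inverses are defined and uniformly analytic on $[0,1]^k\times Q(h_\circ)$.*

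*(ii) Uniformly on a complex neighborhood of $\mathcal X$,*
$$\Gamma_{s,b}=\tfrac12\mathbf 1+s\,\gamma_{\beta_p}+O(s^2).$$

*Proof.* For $1\le i\le m+1$, let $I_i(x,v_{<i})$ be the integral of $\tilde\rho_{s,b}(x,\zeta+sv)$ over those $v_{\ge i}$ for which $\zeta+sv\in\mathcal Z$. For $i\le m$, let $I_i^-$ be the part with $v_i<0$. Then
$$G^z_i(x,v)=\frac{I_i^-(x,v_{<i})+\int_0^{v_i}I_{i+1}(x,v_{<i},v_i')\,dv_i'}{I_i(x,v_{<i})},\tag{6}$$
and $G^x$ is the KR rearrangement of the density proportional to $I_1$.

Write $\mathcal Z=\prod_l[z_l^-,z_l^+]$, and split each integral into orthants. In an orthant, substitute $v_l=e_l(x)\xi_l$ for $l\ge i$, where $e_l=z_l^\pm-\zeta_l$ and $0\le\xi_l\le1/s$. The domain of integration is now independent of $x$, and each $|e_l|$ is analytic and bounded below. Let $\mathsf M(x,z)$ be the average of $\nabla_z\Psi$ on the segment from $\zeta(x)$ to $z$, so that $H=\mathsf M(z-\zeta)$. The orthant contributes
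$$\prod_{l\ge i}|e_l(x)|\int e^{E(s)}\,d\xi,\qquad E(\varsigma)=V_b(x,\zeta+\varsigma v)-\tfrac12[\mathsf M(x,\zeta+\varsigma v)v]^2.$$

Let $0\le\varsigma\le s$. At real points, (3) gives $c|\xi|\le|\mathsf Mv|\le C(1+|\xi|)$. A complex perturbation of $(x,v_{<i})$ of size $\epsilon$ changes $v$ by $O(\epsilon(1+|\xi|))$ and $\varsigma v$ by $O(\epsilon)$. It therefore changes $\mathsf Mv$ by $O(\epsilon(1+|\xi|))$. For a small fixed $\epsilon$, we obtain
$$\operatorname{Re}E(\varsigma)\le C-c|\xi|^2,\qquad|E^{(n)}(\varsigma)|\le C(1+|\xi|)^{n+2}\quad(n=1,2).\tag{7}$$
Hence $I_i$ and $I_i^-$ are uniformly analytic. At real points $I_i\ge c$, so Cauchy's estimates give $|I_i|\ge c/2$ on a smaller fixed neighborhood. The same holds for the marginals of $I_1$. By (6), $G$ is uniformly analytic.

Now set $v_{<i}=0$. We have $E(0)=V_b(x,\zeta)-\frac12[\mathsf Jv]^2$ and $E'(0)=P_{\beta_p}$. Taylor's formula and (7) give
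$$e^{E(s)}=e^{E(0)}(1+sP_{\beta_p})+O\big(s^2(1+|\xi|)^6e^{-c|\xi|^2}\big).$$
Extending the integrals of the two leading terms to all $\xi\ge0$ costs $O(s^2)$. Thus
$$I_i=B_0+sB_1+O(s^2),\qquad I_i^-=B_0^-+sB_1^-+O(s^2),$$
with holomorphic coefficients. For real $x$, the function $E(0)$ is even in $v$ and $P_{\beta_p}$ is odd. Therefore $B_0^-=B_0/2$, $B_1=0$ and $B_1^-/B_0=\gamma_{\beta_p,i}$. These identities extend to complex $x$, and (ii) follows from $\Gamma_i=I_i^-/I_i$.

It remains to treat the inverses. The Jacobian of $G$ is triangular, and its diagonal entries are ratios of the positive integrals above, so its inverse is uniformly bounded. The map $G^x$ is onto $[0,1]^k$. The image of $G^z(x,\cdot)$ contains a ball of fixed radius around $\Gamma_{s,b}(x)$, and by (ii) it contains a fixed $Q(h_\circ)$ for small $s$. The holomorphic inverse function theorem now gives bounded local inverses on complex balls of a fixed radius around all points of $[0,1]^k\times Q(h_\circ)$. After the radius is reduced, they agree on this box with the real inverse, which is uniformly Lipschitz. Hence they agree with one another. ∎

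### 3.2 Nondegeneracy

**Assumption 2.** For every $\beta\in[0,1]$, the Jacobian of $\gamma_\beta$ has rank $m$ at some point of $\mathcal X$.

For $m=1$ and $d=0$, formula (5) becomes
$$\gamma_\beta=\frac1{\sqrt{2\pi}\,|\Psi'|}\Big(\frac{\Psi''}{\Psi'}-\beta\frac{p'}p\Big)\Big|_{z=\zeta(x)}=\mp\frac1{\sqrt{2\pi}}\frac d{dx}\log\big(|\zeta'|\,(p\circ\zeta)^\beta\big).$$
So the assumption fails only if $|\zeta'|(p\circ\zeta)^\beta$ has an affine logarithm for some $\beta\in[0,1]$, as it does for linear dynamics. In Example 1 the coordinates decouple, and $\gamma_{\beta,i}(x)=-\sqrt{2/\pi}\,/(2-x_i)$. The assumption therefore holds there for every $m$.

Assumption 2 concerns only the limit $s\to0$. A topological argument supplies nondegeneracy at all other widths.

**Proposition 3.** *Under Assumptions 1 and 2, for each $s\in(0,\infty]$ and $b\in[0,1]^2$ there is a cube $\mathcal K\subset\mathcal X$ of volume at least $c$ such that*
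$$\operatorname{vol}\{x\in\mathcal K:|\Gamma_{s,b}(x)_{\le i}-w_{\le i}|_\infty\le h\}\le C(h/\bar s)^i$$
*for all $1\le i\le m$, $h>0$ and $w\in\mathbb R^m$.*

*Proof.* Put $\Phi_{s,b}=(\Gamma_{s,b}-\frac12\mathbf 1)/\bar s$ and $\Phi_{0,b}=\gamma_{\beta_p}$. This family is continuous in $C^1(\mathcal X)$ over the compact set $[0,\infty]\times[0,1]^2$. At $s=0$, continuity follows from Proposition 2(ii) and Cauchy's estimates.

We claim that each member has a Jacobian of rank $m$ somewhere. For $s=0$, this is Assumption 2. For $s>0$, fix $\theta$. The conditional density $\rho_{s,b}(z|x)$ does not involve $g$ and makes sense for every $x_t\in\mathbb R^m$. Hence
$$\Upsilon(z)=\mathcal T^z_{\rho_{s,b}}\big((\Psi(z,\theta),\theta),z\big)$$
is an analytic map from $\mathcal Z$ to $[0,1]^m$. Its $i$th component equals $0$ on the face $z_i=z_i^-$ and $1$ on the face $z_i=z_i^+$. By the Poincaré–Miranda theorem, $\Upsilon$ is onto. Its Jacobian determinant is thus not identically zero, and by analyticity it is nonzero on a dense set. The claim follows because $\Gamma_{s,b}(\cdot,\theta)=\Upsilon\circ\zeta(\cdot,\theta)$ and $\zeta(\cdot,\theta)$ is a local diffeomorphism.

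For each $(s,b)$, choose a cube $\mathcal K$ and $m$ coordinates on which the partial Jacobian stays within $\frac12\|\mathsf A^{-1}\|^{-1}$ of an invertible matrix $\mathsf A$, for all nearby parameter values as well. On each slice in these coordinates, $|\Phi(x)-\Phi(x')|\ge c|x-x'|$. The preimage in $\mathcal K$ of a cube of side $h'$ therefore has volume at most $Ch'^m$. Compactness makes the constants uniform.

Finally, take $h'=h/\bar s$. If $h'>1$, the assertion is trivial. Otherwise, the relevant part of the bounded range of $\Phi$ is covered by $Ch'^{\,i-m}$ cubes of side $h'$. ∎

## 4 Lower bounds

### 4.1 One preconditioning step

The following lemma says that a train of interface rank $r$ can place its conditional mass in only about $r$ different locations.

**Lemma 4.** *Suppose the density of $\hat W$ given $\hat X=x$ is proportional to $\phi_x^2+\tau_x\eta$, where $\phi_x$ lies in a fixed $r$-dimensional subspace of $L^2$, $\tau_x\ge0$, and $\eta$ is a fixed density. Let $(X,W)$ be within total variation distance $\varepsilon$ of $(\hat X,\hat W)$, and let $X$ have density at most $C_0$. If every section $\{x:(x,w)\in\mathcal E\}$ has volume at most $\omega$, then*
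$$\mathbb P\{(X,W)\in\mathcal E\}\le2\varepsilon+(r+1)C_0\,\omega.$$

*Proof.* Let $f_1,\dots,f_r$ be an orthonormal basis of the subspace. By Cauchy–Schwarz, $\phi_x^2\le\|\phi_x\|_2^2\sum_lf_l^2$. Every conditional density is thus bounded by $\sum_lf_l^2+\eta$, whose integral is $r+1$. Draw $\tilde W$ from this conditional density given $X$. Fubini's theorem gives $\mathbb P\{(X,\tilde W)\in\mathcal E\}\le(r+1)C_0\omega$. The pair $(X,\tilde W)$ is within $\varepsilon$ of $(\hat X,\hat W)$, and hence within $2\varepsilon$ of $(X,W)$. ∎

**Proposition 5.** *Under Assumptions 1 and 2, there is $\varepsilon_0>0$ with the following property. Let $\rho=\rho_{s,b}$, $\rho'=\rho_{s',b'}$ and $\lambda=\bar s/\bar s'$. Suppose a positive density $\hat\rho$ and a squared train $\mu$ of interface rank $r$ satisfy*
$$D_{\rm H}(\hat\rho,\rho)\le\delta,\qquad D_{\rm H}(\mathcal T^\sharp_{\hat\rho}\mu,\rho')\le\varepsilon_0.$$
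*Then, for $1\le i\le m$,*
$$r\ge c\,\min\Big\{\frac{\bar s^2}{\bar s'},\ \frac{\bar s}{\lambda^{i-1}\delta}\Big\}^i.$$

*Proof.* If $\lambda\le1$, the minimum is at most one, so assume $\lambda>1$. Let $(X,Z)\sim\rho'$ and $W=\mathcal T^z_{\hat\rho}(X,Z)$. Take $\mathcal K$ from Proposition 3 for $(s,b)$. By (4), the event
$$\mathcal B=\{X\in\mathcal K,\ |Z-\zeta(X)|\le\bar s'\}$$
has probability at least a constant $c_0>0$. On this event,
$$|\mathcal T_\rho^z(X,Z)-\Gamma_{s,b}(X)|\le C/\lambda.$$
For $s\le s_\circ$, this follows from Proposition 2(i). For $s>s_\circ$, it holds because the maps $\mathcal T_\rho$ are uniformly Lipschitz and $\bar s'\le1/\lambda$.

Where $|z_{<l}-\zeta_{<l}(x)|\le\bar s'$, integrating (4) gives $\rho'(x,z_{<l})\le C\lambda^{l-1}\rho(x,z_{<l})$. Lemma 1 therefore yields
$$\mathbb E\big[1_{\mathcal B}\,|W_l-\mathcal T^z_{\rho,l}(X,Z)|\big]\le C\lambda^{l-1}\delta.$$
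Put $h=C_1(\lambda^{-1}+\lambda^{i-1}\delta)$ with $C_1$ large. By Markov's inequality, $(X,W)$ belongs with probability at least $c_0/2$ to
$$\mathcal E=\{(x,w):x\in\mathcal K,\ |\Gamma_{s,b}(x)_{\le i}-w_{\le i}|_\infty\le h\}.$$

If $(X,Z)$ is drawn from $\mathcal T^\sharp_{\hat\rho}\mu$ instead, the conditional density of $W$ given $x$ is proportional to $\mu(\mathcal T^x_{\hat\rho}(x),\cdot)$. This has the form required by Lemma 4. Together with Proposition 3, that lemma gives
$$c_0/2\le2\sqrt2\,\varepsilon_0+C(r+1)(h/\bar s)^i.$$
Taking $\varepsilon_0=c_0/12$ proves the result. ∎

### 4.2 Arbitrary tempering schedules

**Theorem 6.** *Suppose Assumptions 1 and 2 hold and $\sigma\le1$. Consider a tempered scheme with $L$ trains, tolerance $\delta\le\varepsilon_0$ and interface ranks $r_j$. Put $\bar s_0=1$. The following hold with $c$ independent of $L$.*

*(a) If $\delta\le\sigma^m$, then $r_j\ge c\,(\bar s_{j-1}^2/\bar s_j)^m$ for every $j$, and*
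$$\max_jr_j\ge c\,\sigma^{-m/(2^L-1)}.$$

*(b) Without that restriction on $\delta$,*
$$\max_jr_j\ge c\,\min\{\sigma^{-1/(2^L-1)},\ \delta^{-1/2^{L-1}}\}.$$

*Proof.* We may assume that the constant of Proposition 5 satisfies $c\le1$.

For (a), apply Proposition 5 with $i=m$. Since $\lambda\le1/\sigma$, we have $\delta\le\lambda^{-m}$, so the first term attains the minimum. With $N=(\max_jr_j/c)^{1/m}$, this gives $\bar s_j\ge\bar s_{j-1}^2/N$. By induction,
$$\bar s_j\ge N^{-(2^j-1)}.\tag{8}$$
The claim follows from $\bar s_L=\sigma$.

For (b), take $i=1$ and $N=\max_jr_j/c$, and suppose $N<\delta^{-1/2^{L-1}}$. If (8) holds at $j-1$, where $j\le L$, then $\bar s_{j-1}/\delta>N$. Proposition 5 thus forces $\bar s_{j-1}^2/\bar s_j\le N$, which gives (8) at $j$. Again $\sigma\ge N^{-(2^L-1)}$. ∎

For two trains with a fixed $\beta_f$, part (a) gives a rank of order at least $\sigma^{-m}$. This falls on the first train if $\beta_f>0$, and on the second if $\beta_f=0$.

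## 5 Matching constructions

We temper only the transition density, so $b=(1,1)$ and we omit it. Throughout this section, $\sigma$ is sufficiently small and $A>0$ is fixed.

A *polynomial train of degree $n$* is a squared train with $\eta=1$, where $\phi$ is a polynomial of degree at most $n$ in each variable on a sub-box and is zero elsewhere. Its $i$th TT rank is at most $(n+1)^{\min\{i,D-i\}}$. If $\nu$ is a density and $\|\phi-\sqrt\nu\|_2\le2\sigma^A$, then $\|\mu-\nu\|_1\le C\sigma^A$ for every $\tau\in(0,\sigma^A]$.

### 5.1 One preconditioning step

**Proposition 7.** *Under Assumption 1, there are $s_*\in(0,s_\circ]$ and $K\ge1$ with the following property. Let $\sigma\le s'<s\le s_*$ and $\lambda=s/s'\ge K\sqrt\Lambda$. Let $\nu$ be the pushforward of $\rho_{s'}$ under $\mathcal T_{\rho_s}$. Then some polynomial train $\mu$ of degree at most*
$$C\big(\sqrt\Lambda\,s^2/s'+\Lambda\big)$$
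*satisfies $\|\mu-\nu\|_1\le C\sigma^A$. Moreover, for every positive density $\hat\rho$,*
$$\|\mathcal T^\sharp_{\hat\rho}\nu-\rho_{s'}\|_1\le2\sigma^A+C\lambda^{m+1}\|\hat\rho-\rho_s\|_1.\tag{9}$$

*Proof.* On $[0,1]^k\times Q(h_\circ)$, write $(x,v)=G_s^{-1}(u,w)$ and $Y=H/s=\mathsf M(x,\zeta+sv)v$. Since $\nu=(\rho_{s'}/\rho_s)\circ\mathcal T_{\rho_s}^{-1}$,
$$\nu=\kappa\exp\big(-\tfrac12(\lambda^2-1)[Y]^2\big),\qquad\kappa\le C\lambda^m.\tag{10}$$
By Proposition 2(i), $Y$ is uniformly analytic. It vanishes at $w=\Gamma_s(x(u))$, also for complex $u$ by analytic continuation. Proposition 2(ii) therefore gives, on a fixed complex neighborhood,
$$|Y(u,w)|\le C\big(|w-\tfrac12\mathbf 1|+s\big).\tag{11}$$

By (4), all but $\sigma^{2A}$ of the mass of $\rho_{s'}$ satisfies $|z-\zeta(x)|\le Cs'\sqrt\Lambda$. For large $K$, these points have $|v|\le1$. Hence all but $\sigma^{2A}$ of the mass of $\nu$ satisfies
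$$|w-\Gamma_s(x(u))|\le C\sqrt\Lambda/\lambda.\tag{12}$$
This mass lies in $[0,1]^k\times Q(h)$ with $h=C_1(s+\sqrt\Lambda/\lambda)$ and $C_1\ge1$. Choose $s_*$ and $K$ so that $h\le h_\circ/2$.

Rescale $[0,1]^k\times Q(h)$ to $[-1,1]^D$. By (11), $Y/h$ is uniformly analytic in the rescaled variables. Apply Lemma 13 of Appendix A to the square root of (10), with $\omega\le\lambda h=C_1(s^2/s'+\sqrt\Lambda)$. It gives a polynomial of the stated degree within $\sigma^A$ of $\sqrt\nu$ on this box. Its extension by zero has $L^2$ error at most $2\sigma^A$, which proves the first claim.

For (9), fix a Lipschitz cutoff $0\le\chi(w)\le1$ that equals one on $Q(h_\circ/2)$ and vanishes outside $Q(h_\circ)$. Then $\|\chi\nu-\nu\|_1\le\sigma^A$. By (10), both the supremum and the Lipschitz constant of $\chi\nu$ are at most $C\lambda^{m+1}$. Apply Lemma 1 to $\psi=\chi\nu$, and use $\mathcal T^\sharp_{\rho_s}\nu=\rho_{s'}$. ∎

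### 5.2 The optimal schedule

**Algorithm 1: Tempering with at most $L$ trains.**

- **(a) Resolution.** Set $N=\max\{\sigma^{-1/(2^L-1)},K\sqrt\Lambda/s_*\}$.
- **(b) Schedule.** Start with the list $(\sigma)$. While its first entry $s'$ is below $1/N$, prepend $s=\min\{\sqrt{Ns'},s_*\}$. Denote the resulting widths by $s_1>s_2>\cdots$.
- **(c) Approximation.** Approximate $\sqrt{\rho_{s_1}}$ by a polynomial, and use Proposition 7 for each subsequent width.

For fixed $L$ and small $\sigma$, the schedule is $s_j=\sigma^{(2^j-1)/(2^L-1)}$.

**Theorem 8.** *Suppose Assumption 1 holds, and fix $a>0$. There are $\sigma_0,C>0$ such that, for all $\sigma\le\sigma_0$ and $L\ge1$, Algorithm 1 gives a tempered scheme of tolerance $\sigma^a$ with at most $L$ polynomial trains of degree at most $C\Lambda\,\sigma^{-1/(2^L-1)}$. If also Assumption 2 holds and $a\ge m$, then*
$$c\,\sigma^{-m/(2^L-1)}\le R_L(\sigma,\sigma^a)\le C\Lambda^m\sigma^{-m/(2^L-1)}.$$

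*Proof.* Inserting $s_*$ ends step (b), because $s_*\ge1/N$. Otherwise, the first entry after $i$ insertions is $N(\sigma/N)^{2^{-i}}$. Since $\sigma/N\ge N^{-2^L}$, this is at least $1/N$ when $i=L-1$. So there are at most $L$ widths.

Consecutive widths satisfy $s^2/s'\le N$ and $s/s'\ge s_*N\ge K\sqrt\Lambda$. Proposition 7 thus applies, with degree at most $C(\sqrt\Lambda N+\Lambda)$. For the first train, Lemma 13 with $Y=H$ and $\omega=1/(2s_1)\le N$ gives the same bound. This is at most the stated degree.

Put $\mathrm{err}_j=\|\hat\rho_j-\rho_j\|_1$ and $\lambda_j=s_{j-1}/s_j$. For small $\sigma$, each $\lambda_j$ exceeds both $e$ and the constant in (9). Hence
$$\mathrm{err}_1\le C\sigma^A,\qquad\mathrm{err}_j\le C\sigma^A+\lambda_j^{m+2}\,\mathrm{err}_{j-1}.$$
Since $\prod_j\lambda_j\le1/\sigma$, there are at most $1+\Lambda$ trains, and
$$\mathrm{err}_j\le C\Lambda\,\sigma^{A-m-2}.\tag{13}$$
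With $A=2a+m+3$, every Hellinger error is $o(\sigma^a)$, uniformly in $L$. The lower bound is Theorem 6(a). ∎

For $d\le1$, all TT ranks of these trains obey the same upper bound, so (2) also holds for the maximal TT rank.

**Corollary 9.** *Suppose Assumptions 1 and 2 hold, and fix $a,B>0$. At tolerance $\sigma^a$ and for small $\sigma$, at most $\lceil\log_2(\Lambda+1)\rceil$ polynomial trains of degree $O(\Lambda)$ suffice. Conversely, $R_L(\sigma,\sigma^a)\le\Lambda^B$ implies*
$$L\ge\log_2\Lambda-\log_2\log\Lambda-O(1).$$

*Proof.* The first claim is Theorem 8. For the second, Theorem 6(b) gives $\min\{1,a\}\,\Lambda/2^L\le B\log\Lambda+C$. ∎

By (4), bridges with a large width ratio $\lambda$ have Hellinger affinity $O(\lambda^{-m/2})$. Any schedule that keeps consecutive Hellinger distances bounded away from one therefore needs at least of order $\Lambda$ trains. Corollary 9 uses exponentially fewer. Its bridges barely overlap, and its bases in the variables $w$ are placed on the short intervals that form $Q(h)$.

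### 5.3 Looser tolerances

A loose tolerance allows an approximate bridge to flatten the ridge further than the exact bridge does. For scalar models, Theorem 6(b) describes this effect exactly.

**Theorem 10.** *Let $m=1$ and $d=0$, and suppose Assumptions 1 and 2 hold. For fixed $L\ge2$ and $a>0$, and for small $\sigma$,*
$$c\,\sigma^{-\alpha}\le R_L(\sigma,\sigma^a)\le C\Lambda\,\sigma^{-\alpha},\qquad\alpha=\min\Big\{\frac1{2^L-1},\ \frac a{2^{L-1}}\Big\}.$$

*Proof.* By Theorems 6(b) and 8, we need only the upper bound when $a<2^{L-1}/(2^L-1)$. Put $\delta=\sigma^a$, $N=\delta^{-1/2^{L-1}}$ and $A=2a+4$. Use the widths $s_j=N^{-(2^j-1)}$ for $j<L$, and $s_L=\sigma$. Then $s:=s_{L-1}=N\delta\ge\sqrt\sigma$, and Proposition 7 applies to every consecutive pair.

Construct the first $L-1$ trains as before, with degree $n\le C\Lambda N$, and write $\hat\rho=\hat\rho_{L-1}$. Let $\nu$ be the pushforward of $q_\sigma$ under $\mathcal T_{\rho_s}$. The calculation leading to (13) shows that the first $L-1$ Hellinger errors are $o(\delta)$, as is $D_{\rm H}(\mathcal T^\sharp_{\hat\rho}\nu,q_\sigma)$.

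*Rounding the ridge.* Round $\Gamma(u):=\Gamma_s(x(u))=\frac12+O(s)$ to the nearest multiple $\Gamma^*(u)$ of $c_1\delta$, where $c_1$ is a small constant. Only $O(N)$ values occur. Define
$$\ell_\epsilon(w)=\frac{1+\epsilon(1-2w)}{\sqrt{1+\epsilon^2/3}},\qquad S_\epsilon(w)=\int_0^w\ell_\epsilon^2.$$
We have $S_\epsilon(1)=1$ and $\partial_\epsilon S_\epsilon(w)|_{\epsilon=0}=2w(1-w)$. So there is a measurable $\epsilon(u)=O(c_1\delta)$ with $S_{\epsilon(u)}(\Gamma(u))=\Gamma^*(u)$.

Put $\ell(u,w)=\ell_{\epsilon(u)}(w)$ and $\mathcal S(u,w)=(u,S_{\epsilon(u)}(w))$. The density $\hat\rho^*=\mathcal T^\sharp_{\hat\rho}(\ell^2)$ has KR rearrangement $\mathcal S\circ\mathcal T_{\hat\rho}$. For small $c_1$, it is within Hellinger distance $\delta/2$ of $\rho_s$.

*The last train.* Let $\nu^*$ be the pushforward of $\nu$ under $\mathcal S$, so that $\mathcal T^\sharp_{\hat\rho^*}\nu^*=\mathcal T^\sharp_{\hat\rho}\nu$. By (12), all but $\sigma^{2A}$ of its mass satisfies $|w-\Gamma^*(u)|\le C\sqrt\Lambda/\lambda$, where $\lambda=s/\sigma$. For fixed $u$, formula (10) gives
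$$\sqrt{\nu^*}=\sqrt\kappa\,F\exp\big(-\tfrac14(\lambda^2-1)[Y^*]^2\big).$$
Here $F$ and $Y^*$ are uniformly analytic in $w$ near $\frac12$, and $Y^*$ vanishes at $\Gamma^*(u)$. After rescaling, Lemma 13 in the single variable $w$ approximates this function to within $\sigma^A$ on the stated interval, with degree $O(\Lambda)$. Only $O(N)$ intervals occur. We obtain a squared train $\mu_L$ of rank $O(N\Lambda)$ with $\|\mu_L-\nu^*\|_1\le C\sigma^A$.

*Merging the correction.* It remains to absorb $\mathcal S$ into train $L-1$. Replace $\phi_{L-1}$ by
$$\phi^*=\phi_{L-1}\cdot(\ell\circ\mathcal T_{\mu_{L-1}}).$$
On the interval supporting $\phi_{L-1}(u,\cdot)$, the second component of $\mathcal T_{\mu_{L-1}}$ is a polynomial in $w$ of degree at most $2n+1$. Hence $\phi^*$ has degree at most $3n+1$ in $w$, and rank at most $3n+2$.

The modified train produces $\hat\rho^*$ up to an $L^1$ error $O(\tau_{L-1})$, which comes from the defensive term. The train $\mu_L$ does not depend on $\tau_{L-1}$. By Lemma 1 and the density of Lipschitz functions in $L^1$, the map $\rho\mapsto\mathcal T_\rho^\sharp\mu_L$ is uniformly continuous in $L^1$. All tolerances are therefore met when $\tau_{L-1}$ is small enough. ∎

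## 6 Other preconditioners

### 6.1 Gaussian bridging

The other preconditioner of Zhao and Cui is a lower-triangular affine map. Under a curvature condition, no choice of this map improves the exponent $m$.

**Proposition 11.** *Suppose Assumption 1 holds and that, on $\mathcal X$, the function $\det\nabla_{x_t}\zeta$ is not a linear combination of $1$ and the lower-order minors of $\nabla_{x_t}\zeta$. Then there is $\varepsilon_1>0$ such that, for $\sigma\le1$, any squared train whose pullback under an invertible lower-triangular affine map is within Hellinger distance $\varepsilon_1$ of $q_\sigma$ has interface rank at least $c\,\sigma^{-m}$. The train may be defined on any box or on $\mathbb R^D$.*

The condition holds in Example 1. There the determinant is $\prod_i\zeta_i'(x_i)$, with nonconstant factors, and the other nonzero minors are products over proper subsets.

*Proof.* The last block of the affine map is an invertible affine function of $w=z-\mathsf Bx$, for some matrix $\mathsf B$. The approximate conditional density of $w$ therefore has the form in Lemma 4.

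Put $F(x)=\zeta(x)-\mathsf Bx$. The function $\det\nabla_{x_t}F$ equals $\det\nabla_{x_t}\zeta$ plus a combination of $1$ and lower-order minors. It thus lies in a fixed finite-dimensional space and has supremum norm at least $c$. By equivalence of norms, its Lipschitz constant is at most $C$ times its supremum norm. Its modulus is consequently bounded below on a cube $\mathcal K$ of fixed volume.

The number of nondegenerate solutions $x_t$ of $F(x_t,\theta)=w$ is bounded uniformly in $(\mathsf B,\theta,w)$. Indeed, sets defined by a fixed finite system of polynomial conditions on variables, parameters and functions analytic near a compact box have a uniformly bounded number of components (van den Dries, 1986). The area formula now gives
$$\operatorname{vol}\{x\in\mathcal K:|F(x)-w|\le\sigma\}\le C\sigma^m.$$
By (4), the event $\{x\in\mathcal K,\ |F(x)-w|\le\sigma\}$ has probability at least $c$ under $q_\sigma$. Lemma 4 completes the proof. ∎

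### 6.2 A bridge that follows the ridge

The lower bound in (2) is a limitation of tempered bridges. It disappears if the bridge is allowed to use $\zeta$.

**Proposition 12.** *Under Assumption 1, for fixed $a>0$ and small $\sigma$, a composition of two polynomial trains of degree $O(\Lambda)$ approximates $q_\sigma$ to Hellinger distance $\sigma^a$.*

*Proof.* Rescale $\mathcal Z$ to $[0,1]^m$. Let $\rho^*$ have a uniform $x$-marginal, and let the $z_i$ be conditionally independent with distribution functions
$$\frac{(1-\zeta_i(x))z_i}{(1-\zeta_i(x))z_i+\zeta_i(x)(1-z_i)}.$$
Then $\mathcal T_{\rho^*}$ is a fixed analytic diffeomorphism that sends the ridge to $w=\frac12\mathbf 1$. Lemma 13 with $\omega=0$ gives a first train of degree $O(\Lambda)$, with $L^1$ error $C\sigma^A$.

The pushforward of $q_\sigma$ is $\nu=\kappa F^2\exp(-[Y]^2/2\sigma^2)$, where $\kappa\le C\sigma^{-m}$, the functions $F,Y$ are fixed and analytic, and $Y(u,\frac12\mathbf 1)=0$. All but $\sigma^{2A}$ of its mass lies in $[0,1]^k\times Q(h)$ with $h=C\sigma\sqrt\Lambda$. After rescaling this box, $Y/h$ is uniformly analytic. Lemma 13 with $\omega=h/(2\sigma)$ gives a second train of degree $O(\Lambda)$.

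The supremum and the Lipschitz constant of $\nu$ are $O(\sigma^{-m-1})$. By Lemma 1, the total $L^1$ error is $O(\sigma^{A-m-1})$. Take $A=2a+m+2$. ∎

## 7 Conclusion and further extensions

For one step of a nondegenerate analytic small-noise model, accurately approximated tempered bridges reduce the interface-rank exponent from $m$ to exactly $m/(2^L-1)$. The optimal widths decrease doubly exponentially, so closeness of consecutive bridges is not needed for low rank. Improving this exponent requires a departure from the tempered family, either within a loose tolerance, as in Theorem 10, or by design, as in Proposition 12.

The upper bounds construct approximations; they do not show that a particular cross algorithm finds them. We have not determined the sharp exponent for $m\ge2$ and $a<m$, or the sharp ranks inside the parameter block when $d\ge2$. Folds of $\Psi$ and ridges that meet $\partial\mathcal Z$ are excluded by Assumption 1, and may obey a different law.

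## Appendix A. Polynomial approximation of Gaussian ridges

**Lemma 13.** *Let $F$ and $Y$ belong to uniformly analytic families on $[-1,1]^D$ and be real on this cube. Let $A>0$, $\Lambda\ge1$, $0\le\omega\le1/\sigma$ and $0\le\kappa\le C\sigma^{-m}$. Then $\sqrt\kappa\,F\exp(-\omega^2[Y]^2)$ is uniformly within $\sigma^A$ of a polynomial of degree at most $C(\omega\sqrt\Lambda+\Lambda)$ in each variable.*

*Proof.* For small $\epsilon$, every point of the product of Bernstein ellipses with parameter $e^\epsilon$ is within $C\epsilon$ of the cube. There $|\operatorname{Im}Y|\le C\epsilon$, so $\operatorname{Re}[Y]^2\ge-C\epsilon^2$. Take $\epsilon=\epsilon_0\min\{1,\sqrt\Lambda/\omega\}$ with a small fixed $\epsilon_0$. The function is then bounded by $e^{C\Lambda}$ on this product.

Apply the Chebyshev coefficient bound (Trefethen, 2013, Theorem 8.1) in each variable. The coefficient with index $(j_1,\dots,j_D)$ is at most $2^De^{C\Lambda-\epsilon(j_1+\cdots+j_D)}$. Truncation at degree $n$ thus has error at most $C\epsilon^{-D}e^{C\Lambda-\epsilon n}$. Since $1/\epsilon\le Ce^\Lambda$, it suffices to take $n=\lceil C'\Lambda/\epsilon\rceil$ with $C'$ large. ∎
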